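# A Short Proof of Geometric Convergence for Monotonic Alpha-Divergence Minimization with Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertholom, Douc and Roueff showed that monotonic alpha-divergence minimization over an exponential family converges to a strict local minimizer at an explicit geometric rate. We give a short, self-contained proof of their theorem. Up to an increasing transformation, the objective is a difference of two convex functions, and the algorithm averages their gradients. Two tangent inequalities then produce a stationary limit point, and the triangle inequality gives the rate. The proof needs no prior monotonicity result, no derivative of the iteration map and no fixed point theorem. It also covers every non-summable sequence of gains in $(0,1]$, whereas the original statement requires gains bounded away from zero.

## 1 Introduction

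Variational Inference replaces an intractable density by the member of a tractable family that is closest to it for some divergence. For the alpha-divergence, Daudel, Douc and Roueff [4] designed an algorithm along which the criterion never increases. Over an exponential family, it is a damped moment-matching recursion. The main theorem of Bertholom, Douc and Roueff [2, Theorem 1] states that this recursion converges geometrically, at a rate determined by two covariance matrices. Its proof combines the monotonicity theorem of [4], an abstract convergence lemma and a spectral study of the iteration map.

After recalling the setting and writing the objective as a difference of convex functions (Section 2), we state the theorem in a slightly stronger form and explain which parts of the original argument become unnecessary (Section 3). The complete proof is in Appendix B. Beyond elementary analysis and linear algebra, it uses only the textbook formulas for the derivatives of a log-partition function. The results of [2] on a different, sample-based algorithm are not considered here.

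**Related work.** We keep two ideas from [2]: finding a stationary limit point before working locally, and normalizing by the Fisher information at that point. Guilmeau, Chouzenoux and Elvira [6] identify the same recursion as a Bregman gradient method for the Rényi divergence, much as [7] does for the EM algorithm. Our Lemma 1 is essentially a restatement of their calculus, with convexity of our function $B$ corresponding to relative smoothness [1]. They prove descent and stationarity of limit points, but their geometric rates require either a target inside the family or the inclusive Kullback-Leibler divergence. Douc and Le Corff [5] obtain spectral rates for general schemes that minimize a time-independent surrogate.

In optimization, the closest work is that of Niu [9], who studies the damped difference-of-convex algorithm in the dual coordinates that we also use. That paper assumes a constant gain and global strong convexity on $\mathbb R^d$. It proves convergence through a Kurdyka-Łojasiewicz inequality, using a descent bound that degenerates at gain one, and treats local rates by linearization. Our first step is the classical decrease estimate for difference-of-convex methods [11, 12], applied to a decomposition that changes at each iteration. Our second step adapts the argument behind Ostrowski's theorem [10, Section 10.1] to an averaged iteration [8]. These devices are not new. Our contribution is to combine them into a direct proof of the full theorem of [2], with varying gains.

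## 2 Monotonic alpha-divergence minimization as a difference-of-convex problem

**Variational Inference.** Let $(\mathsf Y,\mathcal Y,\nu)$ be a sigma-finite measure space, and let $p\ge0$ be a measurable target with $0<\int p\,\mathrm d\nu<+\infty$. Fix $\alpha\in(0,1)$. Given densities $\{q_\eta,\ \eta\in E\}$, minimizing the alpha-divergence to the normalized target is equivalent to minimizing

$$
\mathcal L_\alpha(\eta)=\frac{\ell_\alpha(\eta)}{\alpha(\alpha-1)},\qquad\text{where}\qquad \ell_\alpha(\eta)=\int q_\eta^\alpha\,p^{1-\alpha}\,\mathrm d\nu. \tag{1}
$$

**Notation.** We write $\partial g$ and $\mathbf H_g$ for the gradient and Hessian of a function $g$, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\varrho$ for the spectral radius. A subscript on $\mathbb E$ or $\mathrm{Cov}$ specifies a density with respect to $\nu$.

**The exponential family.** Given measurable functions $S:\mathsf Y\to\mathbb R^d$ and $\kappa:\mathsf Y\to\mathbb R_+$, with $\kappa>0$ almost everywhere, set

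$$
q_\eta=\kappa\,e^{\langle\eta,S\rangle-A(\eta)},\qquad A(\eta)=\log\int\kappa\,e^{\langle\eta,S\rangle}\,\mathrm d\nu. \tag{2}
$$

The set $E$ on which $A$ is finite is convex by Hölder's inequality. Throughout, the family is *regular*, meaning that $E$ is open, and *minimal*, meaning that $\langle u,S\rangle$ is not almost everywhere constant for any $u\neq0$. We use the following standard property [3, Chapter 2].

**Fact.** *Let $w\geq0$ be measurable, and suppose that $\Lambda(\theta)=\log\int w\,e^{\langle\theta,S\rangle}\mathrm d\nu$ is finite on an open set $U$. Then $\Lambda$ is of class $\mathcal C^\infty$ on $U$. Its gradient and Hessian at $\theta$ are the mean and covariance of $S$ under the density $w\,e^{\langle\theta,S\rangle-\Lambda(\theta)}$.*

Thus $\partial A(\eta)=\mathbb E_{q_\eta}[S]$, and $\mathbf H_A(\eta)=\mathrm{Cov}_{q_\eta}(S)$ is positive definite by minimality. In particular, $\partial A$ is injective on $E$.

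**The algorithm.** Since $q_\eta>0$ almost everywhere and $q_\eta^\alpha p^{1-\alpha}\le q_\eta+p$, we have $0<\ell_\alpha<+\infty$ on $E$. Define the density $\check\varphi^\alpha_\eta=q_\eta^\alpha p^{1-\alpha}/\ell_\alpha(\eta)$ and let $\mathcal R(\eta)=\mathbb E_{\check\varphi_\eta^\alpha}[S]$, which exists by Lemma 1 below. For gains $\gamma_t\in(0,1]$, the algorithm is

$$
\partial A(\eta_{t+1})=(1-\gamma_t)\,\partial A(\eta_t)+\gamma_t\,\mathcal R(\eta_t). \tag{3}
$$

In [2], this is written $\eta_{t+1}=\mathcal M_{\gamma_t}(\eta_t)$. As $\partial A$ is injective, the set of fixed points is, for every gain,

$$
\mathrm{Fix}(\mathcal M)=\{\eta\in E,\ \partial A(\eta)=\mathcal R(\eta)\}. \tag{4}
$$

**A second log-partition function.** The proof rests on the two functions

$$
B=A+\frac1\alpha\log\ell_\alpha\qquad\text{and}\qquad f=A-B. \tag{5}
$$

**Lemma 1.** *The function $B$ is convex and of class $\mathcal C^\infty$ on $E$, with*

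$$
\partial B(\eta)=\mathcal R(\eta),\qquad \mathbf H_B(\eta)=\alpha\,\mathrm{Cov}_{\check\varphi^\alpha_\eta}(S). \tag{6}
$$

Hence $\mathrm{Fix}(\mathcal M)$ is the set of critical points of $f$. Moreover, $\mathcal L_\alpha=-e^{-\alpha f}/(\alpha(1-\alpha))$ is a strictly increasing function of $f$, so $f$ and $\mathcal L_\alpha$ have the same strict local minimizers.

## 3 Convergence rates for non-summable gains

We first recall the four assumptions of [2], with their original labels.

**Assumption (H1)** (Family)**.** The exponential family (2) is regular and minimal.

**Assumption (H2)** (Compactness)**.** The sequence $(\eta_t)_{t\geq0}$ satisfies (3) with gains in $(0,1]$ and stays in a compact set $\mathsf K\subset E$.

**Assumption (H3)** (Covariances)**.** Every $\eta\in\mathrm{Fix}(\mathcal M)\cap\mathsf K$ satisfies

$$
\rho_\eta:=\alpha\,\varrho\big(\mathrm{Cov}_{q_\eta}(S)^{-1}\mathrm{Cov}_{\check\varphi^\alpha_\eta}(S)\big)<1. \tag{7}
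$$

**Assumption (H4)** (Gains)**.** For some $\delta\in(0,1]$, we have $\gamma_t\ge\delta$ for all large $t$.

**Theorem 1.** *Assume (H1)–(H3) and $\sum_t\gamma_t=+\infty$. Then $(\eta_t)$ has a limit $\eta_\star\in\mathrm{Fix}(\mathcal M)\cap\mathsf K$, which is a strict local minimizer of $\mathcal L_\alpha$. Writing $\rho_\star=\rho_{\eta_\star}$, we have for every $r\in(\rho_\star,1)$*

$$
\|\eta_t-\eta_\star\|=\mathcal O\Big(\prod_{s<t}\big[1-\gamma_s(1-r)\big]\Big). \tag{8}
$$

*In particular, under (H1)–(H4) these conclusions hold, and $\|\eta_t-\eta_\star\|=\mathcal O(\rho^t)$ for every $\rho>1-\delta(1-\rho_\star)$.*

The last sentence contains the whole of [2, Theorem 1]. The proof is in Appendix B.1. We now describe how it uses the assumptions and how it compares with the original.

Assumptions (H1) and (H2) bound $\mathbf H_A$ from above and below, so that errors can be measured on the means $\mu_t=\partial A(\eta_t)$. Assumption (H3) is used at a single limit point. It ensures that, near this point, $\partial B(\eta)$ is closer to the limiting mean than $\partial A(\eta)$ is. Assumption (H4) serves to turn (8) into a geometric bound. Appendix C shows that the weaker condition $\sum_t\gamma_t=+\infty$ cannot be dropped, and that one may take $r=\rho_\star$ whenever $\rho_\star>0$.

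The main simplification is that we never study the maps $\mathcal M_\gamma$. We compare $\partial A$ with $\partial B$, neither of which depends on the gain, and the gain then enters only as the weight of an average. The table lists what this replaces.

| In the proof of [2] | In the present proof |
|---|---|
| Separate computations of the Jacobian of $\mathcal R$ and the Hessian of $\mathcal L_\alpha$ | One substitution in the Fact |
| The monotonicity theorem and its equality case, imported from [4] | The two tangent inequalities (11) |
| Nested subsequences and continuity of the iteration map (their Lemma 2) | A telescoping sum |
| Smoothness of $(\partial A)^{-1}$, then the Jacobian, spectrum and local Lipschitz constant of $\mathcal M_\gamma$ (their Proposition 1) | The expansions (12) at one point |
| The Banach fixed point theorem | The triangle inequality (13), iterated |

In addition, Lemma 2 of [2] is stated for the iterates of a single map. Applying it to varying gains requires making both its limit-point argument and its contraction neighborhood uniform in $\gamma$. No such step arises here.

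## 4 Conclusion

The geometric convergence of monotonic alpha-divergence minimization follows from two observations: the objective is an increasing transform of a difference of convex functions, and the update averages their gradients. The resulting proof recovers the theorem of [2] and extends it to vanishing gains. As in [2], compactness of the trajectory and the covariance condition remain assumptions.

## A Table of notation

| Symbol | Description | Expression |
|---|---|---|
| $A$ | Log-partition function | $\log\int\kappa\,e^{\langle\eta,S\rangle}\mathrm d\nu$ |
| $B$ | Convex potential of $\mathcal R$ | $A+\alpha^{-1}\log\ell_\alpha$ |
| $f$ | Transformed objective | $A-B$ |
| $\mu_t,\ \mu_\star$ | Mean parameters | $\partial A(\eta_t),\ \partial A(\eta_\star)$ |
| $\Sigma$ | Fisher information at $\eta_\star$ | $\mathbf H_A(\eta_\star)$ |

## B Proofs

**Proof of Lemma 1.** By (1), (2) and (5),

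$$
\alpha B(\eta)=\log\int\kappa^\alpha p^{1-\alpha}\,e^{\langle\alpha\eta,S\rangle}\,\mathrm d\nu .
$$

This is finite on $E$, and the normalized integrand is $\check\varphi_\eta^\alpha$. The Fact, with $w=\kappa^\alpha p^{1-\alpha}$, $U=\alpha E$ and $\theta=\alpha\eta$, gives smoothness and (6). A covariance matrix is positive semidefinite, so $B$ is convex. □

### B.1 Proof of Theorem 1

The convex hull of $\mathsf K$ is a compact subset of $E$. On it, the eigenvalues of $\mathbf H_A$ therefore lie in some interval $[m,M]$ with $m>0$. Integrating along segments gives, for all $x,z\in\mathsf K$,

$$
A(x)\ge A(z)+\langle\partial A(z),x-z\rangle+\tfrac m2\|x-z\|^2, \tag{9}
$$

$$
m\|x-z\|\le\|\partial A(x)-\partial A(z)\|\le M\|x-z\|. \tag{10}
$$

**Step 1: some limit point is a fixed point.** The function $G_t=A-\gamma_tf=(1-\gamma_t)A+\gamma_tB$ is convex, and (3) says that $\partial G_t(\eta_t)=\partial A(\eta_{t+1})=\mu_{t+1}$. Convexity of $G_t$, followed by (9) with $x=\eta_t$ and $z=\eta_{t+1}$, yields

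$$
G_t(\eta_{t+1})-G_t(\eta_t)\ \ge\ \langle\mu_{t+1},\eta_{t+1}-\eta_t\rangle\ \ge\ A(\eta_{t+1})-A(\eta_t)+\tfrac m2\|\eta_{t+1}-\eta_t\|^2. \tag{11}
$$

Cancel the terms in $A$ and divide by $\gamma_t$. Using (10) and $\mu_{t+1}-\mu_t=-\gamma_t\partial f(\eta_t)$, we get

$$
f(\eta_t)-f(\eta_{t+1})\ \ge\ \frac m{2\gamma_t}\|\eta_{t+1}-\eta_t\|^2\ \ge\ \frac m{2M^2}\,\gamma_t\|\partial f(\eta_t)\|^2 .
$$

As $f$ is bounded on $\mathsf K$, summing shows that $\sum_t\gamma_t\|\partial f(\eta_t)\|^2<+\infty$. Since $\sum_t\gamma_t=+\infty$, it follows that $\liminf_t\|\partial f(\eta_t)\|=0$. By compactness, $(\eta_t)$ has a limit point $\eta_\star\in\mathsf K$ with $\partial f(\eta_\star)=0$. Thus $\eta_\star\in\mathrm{Fix}(\mathcal M)$ and $\partial A(\eta_\star)=\partial B(\eta_\star)=\mu_\star$.

**Step 2: this point is a strict local minimizer and attracts the sequence.** Let $\Sigma=\mathbf H_A(\eta_\star)$. The matrix $J=\Sigma^{-1/2}\mathbf H_B(\eta_\star)\Sigma^{-1/2}$ is symmetric and similar to $\Sigma^{-1}\mathbf H_B(\eta_\star)$, so $\|J\|=\rho_\star<1$ by (6) and (7). Hence $\mathbf H_f(\eta_\star)=\Sigma^{1/2}(\mathrm{Id}-J)\Sigma^{1/2}$ is positive definite, and $\eta_\star$ is a strict local minimizer of $f$ and of $\mathcal L_\alpha$.

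With $u=\Sigma^{1/2}(\eta-\eta_\star)$, differentiability of the two gradients at $\eta_\star$ gives

$$
\begin{aligned}
a(\eta)&:=\Sigma^{-1/2}\big(\partial A(\eta)-\mu_\star\big)=u+o(\|u\|),\\
b(\eta)&:=\Sigma^{-1/2}\big(\partial B(\eta)-\mu_\star\big)=Ju+o(\|u\|).
\end{aligned} \tag{12}
$$

Fix $r\in(\rho_\star,1)$. By (12), we have $\|b\|\le r\|a\|$ on a neighborhood $\mathcal V$ of $\eta_\star$. Set $e_t=\|a(\eta_t)\|$. By (10), $\|\eta_t-\eta_\star\|\le(\sqrt M/m)\,e_t$, so there is $\varepsilon>0$ such that $e_t\le\varepsilon$ implies $\eta_t\in\mathcal V$.

Now (3) reads $a(\eta_{t+1})=(1-\gamma_t)a(\eta_t)+\gamma_tb(\eta_t)$. Whenever $e_t\le\varepsilon$, the triangle inequality therefore gives

$$
e_{t+1}\le\big[1-\gamma_t(1-r)\big]\,e_t\le\varepsilon. \tag{13}
$$

Since $\eta_\star$ is a limit point, $e_{t_0}\le\varepsilon$ for some $t_0$, and (13) holds for all $t\ge t_0$ by induction. This proves (8), because the finitely many factors with $s<t_0$ are positive and only affect the constant. The product in (8) is at most $\exp\big(-(1-r)\sum_{s<t}\gamma_s\big)$, so $\eta_t\to\eta_\star$.

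Finally, (H4) implies $\sum_t\gamma_t=+\infty$. Given $\rho>1-\delta(1-\rho_\star)$, choose $r\in(\rho_\star,1)$ with $1-\delta(1-r)\le\rho$. All but finitely many factors in (8) are then at most $\rho$, so $\|\eta_t-\eta_\star\|=\mathcal O(\rho^t)$. □

## C Additional results on the rate in (8)

The following complements are not needed for Theorem 1.

**Proposition 1** (Endpoint rate)**.** *Under the assumptions of Theorem 1, if $\rho_\star>0$, then (8) also holds with $r=\rho_\star$.*

*Proof.* Keep the notation of Appendix B.1. By (13), $(1-r)\gamma_te_t\le e_t-e_{t+1}$ for $t\geq t_0$, so $\sum_t\gamma_te_t<+\infty$. As $A$ and $B$ are smooth, the remainders in (12) are $\mathcal O(\|u\|^2)$. Hence $\|b(\eta_t)\|\le(\rho_\star+Ce_t)e_t$ for some constant $C$ and all large $t$. With $\lambda_t=1-\gamma_t(1-\rho_\star)\ge\rho_\star$, the triangle inequality gives

$$
e_{t+1}\le(\lambda_t+C\gamma_te_t)\,e_t\le\lambda_t\,e_t\exp\big(C\gamma_te_t/\rho_\star\big).
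$$

The exponential factors have a finite product, so $e_t=\mathcal O\big(\prod_{s<t}\lambda_s\big)$. □

**Remark** (Sharpness)**.** Take $q_\eta=\mathcal N(\eta,1)$, $S(y)=y$ and $p=q_0$. Then $\check\varphi^\alpha_\eta=\mathcal N(\alpha\eta,1)$, so $0$ is the only fixed point and its covariance ratio (7) equals $\alpha$. The recursion gives

$$
\eta_t=\eta_0\prod_{s<t}\big[1-\gamma_s(1-\alpha)\big],
$$

and (H1)–(H3) hold with $\mathsf K=[-|\eta_0|,|\eta_0|]$. For $\eta_0\neq0$ and non-summable gains, the rate of Proposition 1 is thus attained. If instead $\sum_t\gamma_t<+\infty$, the product has a positive limit, and $(\eta_t)$ converges to a point that is not a fixed point.
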